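\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rn}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\gau}{\mathsf{n}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{\Large Conditioning $\alpha$-Fractional Brownian Bridges:\\
the Duality $\alpha\mapsto 2H-\bar\alpha$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
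Let $B$ be a $d$-dimensional fractional Brownian motion with Hurst parameter $H$, and let
\[
\dif X_t=\Big(b(X_t)-A\frac{X_t-v}{T-t}\Big)\dif t+\sigma(X_t)\,\dif B_t,\qquad t\in[0,T).
\]
The coefficients are smooth with bounded derivatives, $\sigma$ and $\sigma^{-1}$ are bounded, and $H>\frac14$ unless $\sigma$ is constant. Suppose that $A=0$ or that the eigenvalues of $A$ have real parts in $(0,H)$. We condition $X$ on the vanishing of $\omega_T=\lim_{t\uparrow T}(T-t)^{-A}(X_t-v)$. We prove that the conditioned law is equivalent to the law of the same equation with an explicit dual matrix $A^\dagger$, and singular to the law obtained with any other matrix. For the complex $\alpha$-fractional Brownian bridge the dual parameter is $2H-\bar\alpha$. The case $A=0$ shows that the drift $-\alpha(X_t-v)/(T-t)$, which has no memory, reproduces the fractional diffusion conditioned on $X_T=v$ up to a positive weight if and only if $\alpha=2H$. The weight is an explicit limit. For the linear equation started at $v$ and driven by the Riemann--Liouville process, the duality is an identity in law.

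\section{Introduction}

The $\alpha$-fractional Brownian bridge is the solution of
\begin{equation}\label{linear}
\dif Z_t=-\alpha\frac{Z_t}{T-t}\dif t+\dif\zeta_t,\qquad Z_0=0,\quad t\in[0,T),
\end{equation}
where $\zeta$ is a fractional Brownian motion (fBm) with Hurst parameter $H$. Es-Sebaiy and Nourdin \cite{EN} studied the estimation of a real parameter $\alpha$. Chen, Fang, Li and Zhou \cite{CFLZ} took $\alpha$ and $\zeta$ complex. They showed that $\omega_T=\lim_{t\uparrow T}(T-t)^{-\alpha}Z_t$ exists when $0<\RE\alpha<H$. For $H>\frac12$ and $0<\RE\alpha\le\frac12$ they also found the limit laws of the least squares estimator, each of which has $\omega_T$ in its denominator.

Two questions about the model itself arise from these works. First, when $H=\frac12$ and $\alpha=1$, the process \eqref{linear} is the noise conditioned to return to zero. Is any $\alpha$-fractional bridge a bridge in this sense when $H\ne\frac12$, at least up to a density? One might expect not, because the drift of a conditioned fBm depends on the whole past \cite{SY}. Second, what does the process look like on the event $\{\omega_T=0\}$, where the limit theory degenerates?

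One theorem answers both questions, and it holds for nonlinear equations in any dimension. Let $B$ be a $d$-dimensional fBm and let $x,v\in\Rn^d$. For a real $d\times d$ matrix $A$, consider
\begin{equation}\label{sde}
\dif X^A_t=\Big(b(X^A_t)-A\frac{X^A_t-v}{T-t}\Big)\dif t+\sigma(X^A_t)\,\dif B_t,\qquad X^A_0=x,\quad t\in[0,T).
\end{equation}
The following assumption is in force throughout the paper.
\begin{itemize}
\item[(C)] The maps $b:\Rn^d\to\Rn^d$ and $\sigma:\Rn^d\to\Rn^{d\times d}$ are smooth, their derivatives of every positive order are bounded, and $\sigma$ and $\sigma^{-1}$ are bounded. Either $H\in(\frac14,1)$, or $\sigma$ is constant and $H\in(0,1)$.
\end{itemize}
For nonconstant $\sigma$ the equation is understood in the geometric rough path sense. Let $P^A$ be the law of $X^A$ on $C([0,T);\Rn^d)$, with the topology of locally uniform convergence. We write $r^A=e^{A\log r}$ and identify scalars with multiples of the identity. The matrices for which we condition are the following.
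\begin{itemize}
\item[(S)] Every eigenvalue of $A$ has real part less than $H$. In addition, either (S1) $r^A$ converges as $r\downarrow0$, or (S2) $\sigma$ is constant and $b$ is bounded.
\end{itemize}
In particular, (S) holds when $A=0$ and when all eigenvalues of $A$ have real parts in $(0,H)$. We begin with the existence of the conditioned process.

\begin{theorem}\label{thm.exist}
Assume {\rm(C)} and {\rm(S)}. Then $\omega_T=\lim_{t\uparrow T}(T-t)^{-A}(X^A_t-v)$ exists almost surely and has a bounded continuous density $p$ with $p(0)>0$. As $\epsilon\downarrow0$, the conditional law of $X^A$ given $|\omega_T|<\epsilon$ converges weakly to a probability measure $P^A_0$.
\end{theorem}

To identify $P_0^A$, put $a=\sigma\sigma^\top$ and
\begin{equation}\label{dual}
Q(y)=\int_0^1u^{2H-1}\,u^{-A}a(y)\,u^{-A^\top}\dif u,\qquad A^\dagger=A+a(v)Q(v)^{-1}.
\end{equation}
Differentiating $u^{H-A}a\,u^{H-A^\top}$ gives $(H-A)Q+Q(H-A)^\top=a$. Hence
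\[
A^\dagger=2H-Q(v)A^\top Q(v)^{-1},
\]
and the spectrum of $A^\dagger$ is the mirror image of that of $A$ in the line $\RE z=H$. Our main result is the following dichotomy.

\begin{theorem}\label{thm.main}
Assume {\rm(C)} and {\rm(S)}. Then $P^A_0$ and $P^{A^\dagger}$ are equivalent. For every real matrix $D\ne A^\dagger$, the measures $P^A_0$ and $P^D$ are mutually singular.
\end{theorem}

When $A=0$ we have $\omega_T=X^0_T-v$ and $A^\dagger=2H$, whatever $b$ and $\sigma$ are. This answers the first question.

\begin{corollary}\label{cor.bridge}
Assume {\rm(C)}, let $\dif X_t=b(X_t)\dif t+\sigma(X_t)\dif B_t$ with $X_0=x$, and let $v\in\Rn^d$. The law of the solution of
\[
\dif Y_t=\Big(b(Y_t)-\alpha\frac{Y_t-v}{T-t}\Big)\dif t+\sigma(Y_t)\,\dif B_t,\qquad Y_0=x,
\]
is equivalent to the law of $X$ conditioned on $X_T=v$ if $\alpha=2H$. The two laws are singular for every other real number or real matrix $\alpha$.
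\end{corollary}

The complex equation \eqref{linear} is the case $d=2$, $b=0$, $\sigma=2^{-1/2}$, $x=v=0$, with $A$ the matrix of multiplication by $\alpha$. Then $Q$ is a scalar and $A^\top$ is multiplication by $\bar\alpha$. This answers the second question.

\begin{corollary}\label{cor.complex}
Let $H\in(0,1)$ and $\RE\alpha<H$. Conditioned on $\omega_T=0$, the complex $\alpha$-fractional Brownian bridge is equivalent in law to the complex $\beta$-fractional Brownian bridge if $\beta=2H-\bar\alpha$, and singular to it otherwise.
\end{corollary}

So every bridge \eqref{linear} whose parameter has real part greater than $H$ is, up to a density, a conditioned process. The conditioned fBm itself corresponds to the parameter $2H$.

We next describe the density. Put $\kappa=H-\frac12$ and $r_t=T-t$. We use the Mandelbrot--van Ness representation $B=\varphi+R$, where
\begin{equation}\label{mvn}
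\varphi_t=c\int_{-\infty}^0\big((t-s)^\kappa-(-s)^\kappa\big)\dif W_s,\qquad R_t=c\int_0^t(t-s)^\kappa\dif W_s.
\end{equation}
Here $W$ is a two-sided Brownian motion, $c>0$ is the normalizing constant, and $R$ is the Riemann--Liouville process. For a path $f$ on $[0,T)$, extended by zero to negative times, define
\begin{equation}\label{Pi}
\Pi_tf=f_t+\frac{\cos\pi H}{\pi}\,r_t^{\kappa+1}\int_{-\infty}^t\frac{f_s-f_t}{(t-s)^{\kappa+1}(T-s)}\,\dif s,\qquad 0<t<T,
\end{equation}
and
\begin{equation}\label{Theta}
\Theta_t(f)=c^{-1}r_t^{-\kappa-1}\,\Pi_t\big[\sigma(f)^{-1}(A^\dagger-A)(f-v)\big].
\end{equation}
Let $\gau(\cdot\,;\Sigma)$ be the centered Gaussian density with covariance $\Sigma$. With $Y=X^{A^\dagger}$, $\theta=\Theta(Y)$ and $t_n=T(1-2^{-n})$, set
\begin{equation}\label{Psi}
\begin{split}
\cE_t&=\exp\Big(\int_0^t\theta_s\cdot\dif W_s-\frac12\int_0^t|\theta_s|^2\dif s\Big),\\
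\Psi_n&=r_{t_n}^{\tr A}\;\gau\big(\Pi_{t_n}(Y-v)\,;\,c^2r_{t_n}^{2H}Q(Y_{t_n})\big)\,\cE_{t_n}.
\end{split}
\end{equation}
Finally, let $m(z)=\Gamma(1+\kappa-z)/\big(\Gamma(1+\kappa)\Gamma(1-z)\big)$. This function is holomorphic and has no zero in $\{\RE z<H\}$, and $m(0)=1$.

\begin{theorem}\label{thm.weight}
Assume {\rm(C)} and {\rm(S)}.
\begin{itemize}
\item[(i)] The sequence $\Psi_n$ converges almost surely to some $\Psi\in(0,\infty)$, and $\E|\Psi_n-\Psi|\le C2^{-\rho n}$ for some $C,\rho>0$. Moreover $p(0)=|\det m(A)|\,\E\Psi$, and for every bounded measurable $F$,
\begin{equation}\label{formula}
\int F\,\dif P^A_0=\frac{\E[F(Y)\Psi]}{\E\Psi}.
\end{equation}
\item[(ii)] Suppose that $b=0$, $\sigma$ is constant, $x=v$, and $B$ is replaced by $R$ in \eqref{sde}. Then $P^A_0=P^{A^\dagger}$. In particular, $R$ conditioned on $R_T=0$ has exactly the law of the solution of $\dif Y_t=-2H\frac{Y_t}{T-t}\dif t+\dif R_t$, $Y_0=0$.
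\end{itemize}
\end{theorem}

The duality also limits estimation. An estimator that is consistent at $A^\dagger$ must mistake $A$ for $A^\dagger$ with a probability that decays no faster than a power of $T-t$.

\begin{corollary}\label{cor.stat}
Assume {\rm(C)} and {\rm(S)}. Let $\hat A_t$ be an estimator based on the path up to time $t$, and suppose that $\hat A_t\to A^\dagger$ in $P^{A^\dagger}$-probability as $t\uparrow T$. Then for every $\eta>0$,
\[
\liminf_{t\uparrow T}\,(T-t)^{-\tr(H-A)}\,P^A\big(|\hat A_t-A^\dagger|<\eta\big)>0.
\]
For the complex bridge \eqref{linear}, $\tr(H-A)=2(H-\RE\alpha)$.
\end{corollary}

Let us compare these results with earlier work. For $H=\frac12$, the equivalence in Corollary~\ref{cor.bridge} is the theorem of Delyon and Hu \cite{DH}, which is widely used to simulate diffusion bridges. The form of \eqref{Psi}, a Gaussian surrogate density times a Girsanov factor, comes from \cite{DH} and \cite{SMZ}. The linear Brownian case is studied in \cite{Man,BP,BKK}, and Barczy and Pap \cite{BP} proved that $\alpha$-Wiener bridges with different parameters are singular. In that case the duality reduces to the familiar Doob transform which turns an explosive Ornstein--Uhlenbeck process into an ergodic one.

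For $H\neq\frac12$ there is no Markov property. Inahama \cite{Ina} constructed the conditioned laws of fractional diffusions, and Sottinen and Yazigi \cite{SY} gave a path-dependent representation of the conditioned fBm. Li, Panloup and Sieber \cite{LPS} used the conditioned Riemann--Liouville process to represent densities when the noise is additive. Related symmetries of the noise alone are the projective invariance used by Molchan \cite{Mol} and the measure-preserving transformations studied by Jost \cite{Jost} and Picard \cite{Pic}. We have not found the dichotomy of Theorem~\ref{thm.main} in the literature for any $H\ne\frac12$.

The operator \eqref{Pi} is the classical formula for predicting fBm at time $T$ from its past; see Nuzman and Poor \cite{NP}. Our proofs rest on the observation that the same operator gives the Girsanov kernel of a drift $f_t/(T-t)$, and that it commutes with $f\mapsto\int_0^\cdot f_s/(T-s)\,\dif s$. Thus a drift without memory, once expressed in terms of $W$, already contains the prediction that conditioning requires. The remaining errors are summable over the intervals $[t_n,t_{n+1}]$.

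Section 2 gives the properties of $\Pi$ and the path estimates. Section 3 constructs the conditioned law and proves Theorems~\ref{thm.exist} and \ref{thm.weight} and Corollary~\ref{cor.stat}. Section 4 completes the proof of Theorem~\ref{thm.main}. The rough path estimates are proved in the Appendix. The letter $C$ stands for deterministic constants, which may depend on $H,T,x,v,b,\sigma$ and the matrices under consideration.

\section{Preliminary}

Let $(\F_t)$ be the augmented filtration generated by $(W_s)_{s\le t}$, and write $f_{s,t}=f_t-f_s$. Fix a matrix $A$ satisfying (S). Choose $0<\delta<\min(H,1-H)$. Under (S1), we also take $\delta$ smaller than the real part of every nonzero eigenvalue of $A$. Then choose $\gamma<H$ with $1/\gamma\notin\mathbb N$, so close to $H$ that
\[
\gamma>\delta,\qquad H-\gamma<\delta/4,\qquad \gamma>\tfrac14\ \text{ if }H>\tfrac14,
\]
and that $|u^A|\le Cu^{\gamma_0}$ for all $u\ge1$ and some $\gamma_0\in[0,\gamma)$. Note that $\kappa<\gamma$, $\gamma+\delta<\kappa+1$ and $\delta<1-\gamma$.

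For $H>\frac14$, the lifts of the dyadic piecewise linear interpolations of $B$ converge almost surely to a geometric rough path. Its homogeneous $\gamma$-H\"older norm $\|B\|_\gamma$ on $[0,T]$ has moments of all orders \cite{CQ}, \cite[Chapter 15]{FV}. For $H\le\frac14$, $\|B\|_\gamma$ is the ordinary H\"older seminorm. The Gaussian process $\varphi$ is smooth on $(0,\infty)$, and $\E|\varphi_{s,t}|^2\le\E|B_{s,t}|^2$. By the theorems of Kolmogorov and Fernique,
\[
\cN=1+\|B\|_\gamma+\|\varphi\|_\gamma+\sup_{[T/2,T]}|\varphi'|
\]
has moments of all orders. Treating $s\le T/2$ and $s\ge T/2$ separately, we get
\begin{equation}\label{phi}
|\varphi_{s,t}|\le C\cN(t-s)^\gamma r_s^\delta,\qquad 0\le s\le t<T.
\end{equation}

\subsection{The prediction operator}

If $f$ is locally $\gamma$-H\"older on $[0,T)$, then $\Pi_tf$ is well defined and continuous in $t\in(0,T)$, because $\gamma>\kappa$. It is $O(1+t^{-\kappa})$ near $0$, and hence locally square integrable on $[0,T)$. Put $N_t=c\int_0^tr_s^\kappa\dif W_s$.

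\begin{lemma}\label{lem.Pi}
Let $f$ be locally $\gamma$-H\"older on $[0,T)$. For all $t\in(0,T)$,
\begin{align}
\int_0^t(t-s)^\kappa\,r_s^{-\kappa-1}\,\Pi_sf\,\dif s&=\int_0^t\frac{f_s}{r_s}\dif s,\label{abel}\\
\Pi_t\Big[\int_0^\cdot\frac{f_s}{r_s}\dif s\Big]&=\int_0^t\frac{\Pi_sf}{r_s}\dif s.\label{commute}
\end{align}
Moreover, almost surely $\Pi_tR=N_t$ for all $t\in(0,T)$.
\end{lemma}

\begin{proof}
For $\kappa=0$ we have $\Pi_tf=f_t$ and there is nothing to prove. Otherwise $\Gamma(-\kappa)\Gamma(1+\kappa)=\pi/\cos\pi H$. Let $\mathcal I^{-\kappa}$ be the Riemann--Liouville integral of order $-\kappa$ if $\kappa<0$, and the Marchaud derivative of order $\kappa$ if $\kappa>0$. For a function $q$ extended by zero to negative times, this means
\[
\mathcal I^{-\kappa}q(t)=\frac1{\Gamma(-\kappa)}\int_{-\infty}^t\frac{q_s-q_t\mathbf 1_{\{\kappa>0\}}}{(t-s)^{\kappa+1}}\dif s.
\]
In both cases the beta integral gives
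\[
\int_0^\infty u^{-\kappa-1}\Big(\frac1{r+u}-\frac{\mathbf 1_{\{\kappa>0\}}}r\Big)\dif u=\Gamma(-\kappa)\Gamma(1+\kappa)\,r^{-\kappa-1}.
\]
Therefore $\Gamma(1+\kappa)r_t^{-\kappa-1}\Pi_tf=\mathcal I^{-\kappa}(f/r)(t)$. Apply the Riemann--Liouville integral $\mathcal I^{1+\kappa}$. For $\gamma$-H\"older $q$ we have $\mathcal I^{1+\kappa}\mathcal I^{-\kappa}q=\mathcal I^1q$ \cite[Sections 2 and 13]{SKM}, which gives \eqref{abel}.

For $u<t<T$, the substitution $(T-s)(T-s')=(T-t)(T-u)$ gives
\begin{equation}\label{mobius}
r_u^\kappa\int_u^t(t-s)^\kappa r_s^{-\kappa-1}\dif s=\int_u^t\frac{(s'-u)^\kappa}{r_{s'}}\dif s'.
\end{equation}
Let $w$ be either $cW$ or a primitive of a locally square integrable function. Suppose that $q_t=\int_0^t(t-u)^\kappa\dif w_u$ is locally $\gamma$-H\"older. Integrate \eqref{mobius} against $\dif w_u$ and use Fubini's theorem, in its stochastic form if $w=cW$. We obtain
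\[
\int_0^t(t-s)^\kappa r_s^{-\kappa-1}\Big(\int_0^sr_u^\kappa\dif w_u\Big)\dif s=\int_0^t\frac{q_s}{r_s}\dif s.
\]
Compare this with \eqref{abel} for $q$. Since $\mathcal I^{1+\kappa}$ is injective, $\Pi_sq=\int_0^sr_u^\kappa\dif w_u$ for almost every $s$, and then for all $s$ by continuity. The choice $w=cW$ gives $\Pi R=N$. The choice $\dif w_u=r_u^{-\kappa-1}\Pi_uf\,\dif u$ gives \eqref{commute}, by \eqref{abel}.
\end{proof}

\begin{lemma}\label{lem.est}
Let $\beta\in\{0,\delta\}$ and $t\in[T/2,T)$. If $|f_{s,t}|\le L(t-s)^\gamma r_s^\beta$ for $0\le s\le t$, then
\[
|\Pi_tf-f_t|\le C(L+|f_0|)\,r_t^{\gamma+\beta}.
\]
\end{lemma}

\begin{proof}
In \eqref{Pi}, the interval $[0,t]$ contributes at most
\[
Lr_t^{\kappa+1}\int_0^\infty u^{\gamma-\kappa-1}(r_t+u)^{\beta-1}\dif u=CLr_t^{\gamma+\beta}.
\]
The integral converges because $\gamma>\kappa$ and $\gamma+\beta<\kappa+1$. The negative half-line contributes at most $C|f_t|r_t^{\kappa+1}$, and $|f_t|\le|f_0|+CL$.
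\end{proof}

\subsection{Path regularity}

Let $D$ be any real matrix and let $X=X^D$. Put
\begin{equation}\label{UJ}
U_t=X_t-v,\qquad \hat U_t=\Pi_tU,\qquad J_t=U_t-U_0+D\int_0^t\frac{U_s}{r_s}\dif s.
\end{equation}
Thus $\dif J=b(X)\dif t+\sigma(X)\dif B$. Let $K_t$ be the smallest $K\ge1$ such that, for all $0\le s\le s'\le t$,
\begin{equation}\label{K}
\begin{gathered}
|R_{s,s'}|\le K(s'-s)^\gamma,\qquad |\sigma(X_{s'})-\sigma(X_s)|\le Kr_s^\delta,\\
|J_{s,s'}-\sigma(X_s)R_{s,s'}|\le K(s'-s)^\gamma r_s^\delta.
\end{gathered}
\end{equation}
Set $K_T=\sup_{t<T}K_t$. The $\gamma$-H\"older seminorm of $J$ on $[0,t]$ is at most $CK_t$. The following proposition is proved in the Appendix.

\begin{proposition}\label{prop.reg}
For every $D$, the solution $X^D$ exists on $[0,T)$, is unique, and is locally $\gamma$-H\"older. Moreover:
\begin{itemize}
\item[(i)] $K_T<\infty$ almost surely on the event $\{U_t=O(r_t^\gamma)\text{ as }t\uparrow T\}$;
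\item[(ii)] this event has probability one if all eigenvalues of $D$ have real part greater than $H$;
\item[(iii)] if $D=A$, then $K_T$ has moments of all orders.
\end{itemize}
\end{proposition}

We shall use two elementary bounds. If $J$ has $\gamma$-H\"older seminorm $L$ on $[s,t]\subset[0,T)$, then
\begin{equation}\label{parts}
\Big|\int_s^t(r_s/r_u)^A\dif J_u\Big|\le CLr_s^\gamma,\qquad
\Big|\int_s^t(r_t/r_u)^D\dif J_u\Big|\le CLr_t^\gamma,
\end{equation}
where in the second bound the eigenvalues of $D$ have real part greater than $H$. Both follow from $\int_s^tq\,\dif J=q_sJ_{s,t}+\int_s^tq'_uJ_{u,t}\dif u$ and $|J_{u,t}|\le Lr_u^\gamma$.

The next lemma says that $\hat U$ approximately solves a linear It\^o equation.

\begin{lemma}\label{lem.step}
Let $T/2\le s_0\le t<T$ with $r_{s_0}\le2r_t$, and let $S$ be an $\F_{s_0}$-measurable matrix. Almost surely, whenever $L\ge1$ and $|J_{s,s'}-SR_{s,s'}|\le L(s'-s)^\gamma r_s^\delta$ for $0\le s\le s'\le t$, we have
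\[
\Big|\hat U_t-(r_t/r_{s_0})^D\hat U_{s_0}-\int_{s_0}^t(r_t/r_s)^DS\,\dif N_s\Big|\le CLr_t^{\gamma+\delta}.
\]
\end{lemma}

\begin{proof}
Let $G=U_0+J-SR$. Applying $\Pi$ to \eqref{UJ} and using Lemma~\ref{lem.Pi}, we find
\begin{equation}\label{hatU}
\hat U_u+D\int_0^u\frac{\hat U_s}{r_s}\dif s=SN_u+\Pi_uG.
\end{equation}
Lemma~\ref{lem.est} gives $|\Pi_uG-\Pi_{s_0}G|\le CLr_t^{\gamma+\delta}$ for $u\in[s_0,t]$. Let $\Delta_u$ be the difference to be estimated, with $u$ in place of $t$. It satisfies $\Delta_u+D\int_{s_0}^u\Delta_s\,\dif s/r_s=\Pi_uG-\Pi_{s_0}G$. Since $\int_{s_0}^t\dif s/r_s\le\log2$, Gronwall's lemma applies.
\end{proof}

\begin{lemma}\label{lem.omega}
Let $D=A$.
\begin{itemize}
\item[(i)] Almost surely, $\omega_T$ exists and $r_t^{-A}\hat U_t\to m(A)\omega_T$ as $t\uparrow T$.
\item[(ii)] There is a deterministic $t_*<T$ with the following property. If $t\in[t_*,T)$, $K_t\le L$ and $|\hat U_t|\le Lr_t^\gamma$, then
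\[
|U_s|\le CLr_s^\gamma,\qquad |U_{s,s'}|\le CL(s'-s)^\gamma,\qquad 0\le s\le s'\le t.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $t\ge T/2$. For $s\le t$, variation of constants gives
\begin{equation}\label{back}
U_s=(r_s/r_t)^AU_t+U^*_s,\qquad U^*_s=-\int_s^t(r_s/r_u)^A\dif J_u.
\end{equation}
By \eqref{parts}, $|U^*_s|\le CK_tr_s^\gamma$. Since $\dif U^*=-AU^*\dif s/r+\dif J$, the $\gamma$-H\"older seminorm of $U^*$ on $[0,t]$ is at most $CK_t$. Also $U^*_t=0$. Lemma~\ref{lem.est} therefore gives
\begin{equation}\label{Mt}
|\hat U_t-M_tU_t|\le CK_tr_t^\gamma,\qquad
M_t=1+\frac{\cos\pi H}\pi\int_0^\infty\frac{(1+u)^A\mathbf 1_{\{u\le t/r_t\}}-1}{u^{\kappa+1}(1+u)}\dif u.
\end{equation}
For $\RE z<H$ we have
\[
1+\frac{\cos\pi H}\pi\int_0^\infty\frac{(1+u)^z-1}{u^{\kappa+1}(1+u)}\dif u=m(z).
\]
This is a beta integral when $\kappa<0$, and it extends to $\kappa\ge0$ by analytic continuation in $(\kappa,z)$. By dominated convergence, $M_t\to m(A)$. The matrix $m(A)$ is invertible, and $M_t$ commutes with $A$.

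By \eqref{back}, $|r_s^{-A}U_s-r_t^{-A}U_t|\le CK_Tr_s^{\gamma-\gamma_0}$, so $\omega_T$ exists. Multiplying $\hat U_t-M_tU_t$ by $r_t^{-A}$ and using \eqref{Mt} completes (i).

For (ii), choose $t_*\ge T/2$ such that $M_t^{-1}$ is bounded on $[t_*,T)$. Then \eqref{Mt} gives $|U_t|\le CLr_t^\gamma$. The first bound follows from \eqref{back}, and the second from the first and \eqref{UJ}.
\end{proof}

\section{The conditioned law}

In this section $X=X^A$ and $Y=X^{A^\dagger}$. The symbols $U,\hat U,J,K$ refer to $X$, with $D=A$. Put $\varepsilon=\delta/16$ and $\rho=\delta/4$.

We first approximate $m(A)\omega_T$ by conditionally Gaussian variables. For $n\ge1$, let $\sigma_n=\sigma(X_{t_n})$, $Q_n=Q(X_{t_n})$ and
\[
\xi_n=r_{t_n}^{-A}\hat U_{t_n}+\int_{t_n}^Tr_s^{-A}\sigma_n\,\dif N_s.
\]
The integral has second moment $O(r_{t_n}^{2(H-\gamma_0)})$. By Lemma~\ref{lem.omega}(i),
\begin{equation}\label{xi}
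\xi_n\to m(A)\omega_T\quad\text{in probability}.
\end{equation}
For $t\in[t_n,t_{n+1}]$, the conditional density of $\xi_n$ given $\F_t$ is
\begin{equation}\label{g}
\begin{split}
g_{n,t}(z)&=r_t^{\tr A}\;\gau\big(e_{n,t}-r_t^Az\,;\,c^2r_t^{2H}Q_n\big),\\
e_{n,t}&=(r_t/r_{t_n})^A\hat U_{t_n}+\int_{t_n}^t(r_t/r_s)^A\sigma_n\,\dif N_s.
\end{split}
\end{equation}
Write $g_n=g_{n,t_n}$ and $g^-_{n+1}=g_{n,t_{n+1}}$. Then
\begin{equation}\label{mart}
\E[g^-_{n+1}(z)\mid\F_{t_n}]=g_n(z).
\end{equation}
The matrices $Q_n$ and $Q_n^{-1}$ are uniformly bounded, so
\begin{equation}\label{gbound}
g_{n,t}(z)\le Cr_t^{-\tr(H-A)}.
\end{equation}
By \eqref{K}, $|\sigma(X_s)-\sigma_n|\le CK_{t_{n+1}}r_s^\delta$ for all $s\le t_{n+1}$. Lemma~\ref{lem.step} thus applies with $S=\sigma_n$ and $L=CK_{t_{n+1}}^2$. Since $Q(y)$ is linear in $a(y)$, we obtain, for $t\in[t_n,t_{n+1}]$,
\begin{equation}\label{close}
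|\hat U_t-e_{n,t}|\le CK_{t_{n+1}}^2r_t^{\gamma+\delta},\qquad |Q_{n+1}-Q_n|\le CK_{t_{n+1}}r_t^\delta.
\end{equation}
Define the exceptional events
\[
\cB_n(z)=\{K_{t_n}>2^{\varepsilon n}\}\cup\{|\hat U_{t_n}-r_{t_n}^Az|>2^{\varepsilon n}r_{t_n}^\gamma\}.
\]

\begin{proposition}\label{prop.dens}
Uniformly in $z\in\Rn^d$ and $n\ge1$,
\begin{align}
&|\log g_{n+1}(z)-\log g^-_{n+1}(z)|\le C2^{-\rho n}\quad\text{outside }\cB_{n+1}(z),\label{ratio}\\
&\E\big[g_{n+1}(z)+g^-_{n+1}(z);\,\cB_{n+1}(z)\big]\le C2^{-n},\label{bad}\\
&\E g_n(z)\le C,\qquad \E|g_{n+1}(z)-g^-_{n+1}(z)|\le C2^{-\rho n}.\label{L1}
\end{align}
\end{proposition}

\begin{proof}
Put $r=r_{t_{n+1}}$, $L=2^{\varepsilon(n+1)}$ and
\[
y=r^{-H}(\hat U_{t_{n+1}}-r^Az),\qquad y'=r^{-H}(e_{n,t_{n+1}}-r^Az).
\]
Up to the common factor $r^{-\tr(H-A)}$, the two densities are $\gau(y;c^2Q_{n+1})$ and $\gau(y';c^2Q_n)$. On $\{K_{t_{n+1}}\le L\}$, \eqref{close} gives
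\[
|y-y'|\le CL^2r^{\gamma+\delta-H}\le C,\qquad |Q_{n+1}-Q_n|\le CLr^\delta.
\]
Outside $\cB_{n+1}(z)$ we also have $|y|\le Lr^{\gamma-H}$. The logarithms then differ by at most $CL^4r^{\delta-2(H-\gamma)}\le C2^{(4\varepsilon-\delta/2)n}$. This is \eqref{ratio}.

By Proposition~\ref{prop.reg}(iii), $\PP(K_T>L)$ decays faster than any power of $2^{-n}$. By \eqref{gbound}, the event $\{K_{t_{n+1}}>L\}$ contributes at most $C2^{-n}$ to \eqref{bad}. On the rest of $\cB_{n+1}(z)$ we have $|y|\ge L/C$ and $|y-y'|\le C$. There both densities are at most $Cr^{-\tr(H-A)}e^{-L^2/C}\le C2^{-n}$. This proves \eqref{bad}.

Let $\mu_n=\E g_n(z)=\E g^-_{n+1}(z)$. From \eqref{ratio} and \eqref{bad},
\[
|\mu_{n+1}-\mu_n|\le\E|g_{n+1}(z)-g^-_{n+1}(z)|\le C2^{-\rho n}(1+\mu_n).
\]
Since $\mu_1\le C$ and $\prod_n(1+C2^{-\rho n})<\infty$, \eqref{L1} follows.
\end{proof}

From now on, an omitted argument $z$ means $z=0$. By It\^o's formula, the martingale $g_{n,t}$ satisfies, on $[t_n,t_{n+1})$,
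\begin{equation}\label{ito}
\dif g_{n,t}=-g_{n,t}\,\vartheta_t\cdot\dif W_t,\qquad \vartheta_t=c^{-1}r_t^{-\kappa-1}\sigma_n^\top Q_n^{-1}e_{n,t}.
\end{equation}
Thus $-\vartheta$ is the drift that $W$ acquires when $\xi_n$ is conditioned to vanish. The matrix $A^\dagger$ is chosen so that $\Theta(X)$ matches $\vartheta$.

\begin{proposition}\label{prop.match}
There is a deterministic $n_0$ such that, for $n\ge n_0$, almost surely outside $\cB_{n+1}$,
\[
\int_{t_n}^{t_{n+1}}|\Theta_t(X)-\vartheta_t|^2\dif t\le C2^{-2\rho n}.
\]
\end{proposition}

\begin{proof}
Take $n_0\ge1$ with $t_{n_0}\ge t_*$. Let $L=2^{\varepsilon(n+1)}$ and $t\in[t_n,t_{n+1})$. Outside $\cB_{n+1}$, the bounds of Lemma~\ref{lem.omega}(ii) hold on $[0,t_{n+1}]$. With Lemma~\ref{lem.est} they give $|\hat U_t|\le CLr_t^\gamma$.

Put $\Lambda=\sigma(v)^\top Q(v)^{-1}$. By \eqref{dual},
\[
\sigma(X)^{-1}(A^\dagger-A)U=\Lambda U+\chi(U),\qquad \chi(u)=\big(\sigma(v+u)^{-1}-\sigma(v)^{-1}\big)(A^\dagger-A)u.
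\]
We have $\chi(0)=0$ and $|\chi(u)-\chi(u')|\le C(|u|+|u'|)|u-u'|$. Hence $|\chi(U_t)|\le CL^2r_t^{2\gamma}$ and $|\chi(U_t)-\chi(U_s)|\le CL^2(t-s)^\gamma r_s^\gamma$ for $s\le t$. As $\gamma>\delta$, Lemma~\ref{lem.est} gives $|\Pi_t\chi(U)|\le CL^2r_t^{\gamma+\delta}$. Now
\[
cr_t^{\kappa+1}\big(\Theta_t(X)-\vartheta_t\big)=\Pi_t\chi(U)+(\Lambda-\sigma_n^\top Q_n^{-1})\hat U_t+\sigma_n^\top Q_n^{-1}(\hat U_t-e_{n,t}).
\]
Here $|\Lambda-\sigma_n^\top Q_n^{-1}|\le C|U_{t_n}|\le CLr_t^\gamma$. Together with \eqref{close}, this bounds the right side by $CL^2r_t^{\gamma+\delta}$. The integral in the statement is therefore at most $CL^4r_{t_n}^{2(\gamma+\delta-H)}\le C2^{(4\varepsilon-3\delta/2)n}\le C2^{-2\rho n}$.
\end{proof}

We now pass from $X$ to $Y$. Recall that $\theta=\Theta(Y)$, and set
\[
\tilde W_t=W_t-\int_0^{t\vee0}\theta_s\dif s,\qquad h_t=\int_0^t\sigma(Y_s)^{-1}(A^\dagger-A)\frac{Y_s-v}{r_s}\dif s.
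\]
By \eqref{abel}, $h_t=c\int_0^t(t-s)^\kappa\theta_s\dif s$. So replacing $W$ by $\tilde W$ in \eqref{mvn} replaces $R$ by $R-h$ and $B$ by $B-h$.

\begin{lemma}\label{lem.girs}
Let $t<T$, and let $F\ge0$ be a measurable functional of a pair of paths up to time $t$. Then $\E F(X,W)=\E[F(Y,\tilde W)\cE_t]$.
\end{lemma}

\begin{proof}
The path $h$ is $C^1$ on $[0,t]$. By continuity of the translation of rough paths \cite[Section 9.4]{FV}, the lifts of the dyadic interpolations of $B-h$ converge to the translated lift. By continuity of the solution map, $Y$ solves \eqref{sde} with matrix $A$ and driver $B-h$. For constant $\sigma$ this is immediate.

For a locally $\gamma$-H\"older path $f$, let $\tau_j(f)$ be the first time at which $\int_0^\cdot|\Theta_s(f)|^2\dif s$ reaches $j$. Put $\tau=t\wedge\tau_j(Y)$. By the theorems of Novikov and Girsanov, $W-\int_0^{(\cdot\vee0)\wedge\tau}\theta_s\dif s$ is a two-sided Brownian motion under $\cE_\tau\,\dif\PP$. Its fBm equals $B-h$ up to time $\tau$. The corresponding solution of \eqref{sde} with matrix $A$ therefore equals $Y$ up to time $\tau$. Hence
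\[
\E[F(X,W);\tau_j(X)>t]=\E[F(Y,\tilde W)\cE_t;\tau_j(Y)>t].
\]
Both $\Theta(X)$ and $\Theta(Y)$ belong to $L^2[0,t]$ almost surely. Let $j\to\infty$.
\end{proof}

The objects $K_t$, $g_{n,t}$, $\vartheta_t$ and $\cB_n$ are functionals of $(X,W)$, the Wiener integrals in them being defined by integration by parts. A tilde will denote the same functional evaluated at $(Y,\tilde W)$. Since $\cE_t>0$, Lemma~\ref{lem.girs} shows that \eqref{ratio} and Proposition~\ref{prop.match} hold for the tilded objects. By \eqref{Psi} and \eqref{g}, $\Psi_n=\tilde g_n\cE_{t_n}$.

\begin{proposition}\label{prop.conv}
The sequence $\Psi_n$ converges almost surely to some $\Psi\in(0,\infty)$, and $\E|\Psi_n-\Psi|\le C2^{-\rho n}$.
\end{proposition}

\begin{proof}
Put $\Psi^-_{n+1}=\tilde g^-_{n+1}\cE_{t_{n+1}}$. Formula \eqref{ito} holds with $\tilde g$, $\tilde\vartheta$ and $\dif\tilde W=\dif W-\theta\,\dif t$. It gives
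\begin{equation}\label{incr}
\Psi^-_{n+1}=\Psi_n\exp\Big(\int_{t_n}^{t_{n+1}}(\theta_s-\tilde\vartheta_s)\cdot\dif W_s-\frac12\int_{t_n}^{t_{n+1}}|\theta_s-\tilde\vartheta_s|^2\dif s\Big).
\end{equation}

\emph{Step 1: convergence in $L^1$.} Let $n\ge n_0$. By Lemma~\ref{lem.girs}, \eqref{mart} and Proposition~\ref{prop.dens},
\[
\E|\Psi_{n+1}-\Psi^-_{n+1}|\le C2^{-\rho n},\qquad \E[\Psi^-_{n+1};\tilde\cB_{n+1}]\le C2^{-n},\qquad \E\Psi^-_{n+1}=\E\Psi_n\le C.
\]
Let $q_n=C2^{-2\rho n}$ be the bound in Proposition~\ref{prop.match}. Let $\mathcal D_n$ be the exponential in \eqref{incr}, stopped when $\int_{t_n}^\cdot|\theta-\tilde\vartheta|^2\dif s$ first exceeds $q_n$. Then $\E[(\mathcal D_n-1)^2\mid\F_{t_n}]\le e^{q_n}-1$, and $\Psi^-_{n+1}=\Psi_n\mathcal D_n$ outside $\tilde\cB_{n+1}$. Since $\Psi^-_{n+1}-\Psi_n$ has mean zero,
\begin{align*}
\E|\Psi^-_{n+1}-\Psi_n|&=2\,\E(\Psi^-_{n+1}-\Psi_n)_+\\
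&\le2\,\E[\Psi^-_{n+1};\tilde\cB_{n+1}]+2\,\E[\Psi_n|\mathcal D_n-1|]\le C2^{-\rho n}.
\end{align*}
Thus $\E|\Psi_{n+1}-\Psi_n|\le C2^{-\rho n}$. It follows that $\Psi_n$ converges almost surely and in $L^1$, at the stated rate.

\emph{Step 2: positivity.} In this step the implied constants are random and almost surely finite. The eigenvalues of $A^\dagger$ have real part greater than $H$. By Proposition~\ref{prop.reg}(i) and (ii), $Y_t-v=O(r_t^\gamma)$, and \eqref{K} holds on $[0,T)$ with a finite constant for $Y$, $R$ and
\[
J^\dagger=Y-x+A^\dagger\int_0^\cdot\frac{Y_s-v}{r_s}\dif s.
\]
Consequently $Y$ is $\gamma$-H\"older on $[0,T)$, and $\Pi_t(Y-v)=O(r_t^\gamma)$ by Lemma~\ref{lem.est}. Moreover, the variation of $h$ on $[s,s']$ is $O((s'-s)^\gamma)$. We have $\tilde R=R-h$ and $\tilde J=J^\dagger-\int_0^\cdot\sigma(Y)\dif h$, so
\begin{align*}
\tilde J_{s,s'}-\sigma(Y_s)\tilde R_{s,s'}&=J^\dagger_{s,s'}-\sigma(Y_s)R_{s,s'}-\int_s^{s'}\big(\sigma(Y_u)-\sigma(Y_s)\big)\dif h_u\\
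&=O\big((s'-s)^\gamma r_s^\delta\big).
\end{align*}
Hence $\tilde K_T<\infty$, and almost surely only finitely many of the events $\tilde\cB_n$ occur.

By \eqref{ratio}, $\sum_n|\log(\Psi_{n+1}/\Psi^-_{n+1})|<\infty$ almost surely. By Proposition~\ref{prop.match}, $\int_{t_1}^T|\theta-\tilde\vartheta|^2\dif s<\infty$ almost surely, so the local martingale $\int_{t_1}^t(\theta-\tilde\vartheta)\cdot\dif W$ converges as $t\uparrow T$. In view of \eqref{incr}, $\log\Psi_n$ has a finite limit.
\end{proof}

\noindent{\bf Proof of Theorems~\ref{thm.exist} and \ref{thm.weight}.}
The limit $\omega_T$ exists by Lemma~\ref{lem.omega}. Let $F$ be a bounded measurable functional of the path up to time $t_j$. For $n\ge j$, \eqref{mart} and \eqref{L1} give
\[
\sup_z\big|\E[F(X)g_{n+1}(z)]-\E[F(X)g_n(z)]\big|\le C\|F\|_\infty2^{-\rho n}.
\]
Each function $z\mapsto\E[F(X)g_n(z)]$ is bounded and continuous, by \eqref{gbound}. These functions therefore converge uniformly to a bounded continuous function $p_F$. For continuous $f$ with compact support,
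\[
\E[F(X)f(\xi_n)]=\int f(z)\,\E[F(X)g_n(z)]\,\dif z.
\]
Letting $n\to\infty$ and using \eqref{xi}, we obtain
\[
\E[F(X)f(m(A)\omega_T)]=\int f(z)\,p_F(z)\,\dif z.
\]
This identity extends to bounded Borel $f$ with compact support. By Lemma~\ref{lem.girs} and Proposition~\ref{prop.conv},
\[
p_F(0)=\lim_n\E[F(Y)\Psi_n]=\E[F(Y)\Psi].
\]
Taking $F=1$ shows that $\omega_T$ has the density $p(z)=|\det m(A)|\,p_1(m(A)z)$, and that $p(0)=|\det m(A)|\,\E\Psi>0$. By continuity of $p_F$ and $p_1$ at the origin,
\[
\lim_{\epsilon\downarrow0}\E\big[F(X)\,\big|\,|\omega_T|<\epsilon\big]=\frac{p_F(0)}{p_1(0)}=\frac{\E[F(Y)\Psi]}{\E\Psi}.
\]
As $j$ is arbitrary, the conditional laws converge weakly on $C([0,T);\Rn^d)$ to the measure given by the right side of \eqref{formula}. This proves Theorem~\ref{thm.exist} and Theorem~\ref{thm.weight}(i).

In the setting of Theorem~\ref{thm.weight}(ii), all the preceding arguments apply with $\varphi=0$, and no rough path lift is needed. Now $U_0=0$ and $J=\sigma R$, so \eqref{hatU} holds with $S=\sigma$ and $G=0$. Hence $\hat U_t=\int_0^t(r_t/r_s)^A\sigma\,\dif N_s$. All the $\xi_n$ are equal to $\xi=\int_0^Tr_s^{-A}\sigma\,\dif N_s$, and $e_{n,t}=\hat U_t$. Formulas \eqref{g}, \eqref{ito} and \eqref{incr} hold also for $n=0$, with $\hat U_0=0$. Moreover $g_{n+1}=g^-_{n+1}$, and $\vartheta=\Theta(X)$ because $\chi=0$. So every $\Psi_n$ equals the density of $\xi$ at the origin, which is deterministic. Then \eqref{formula} gives $P_0^A=P^{A^\dagger}$.
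\hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary~\ref{cor.stat}.}
Let $\Gamma_t$ be the set of paths on which $|\hat A_t-A^\dagger|<\eta$, and choose $n$ with $t_{n-1}<t\le t_n$. By Lemma~\ref{lem.girs} and \eqref{gbound},
\[
P^A(\Gamma_t)=\E\big[\mathbf 1_{\Gamma_t}(Y)\Psi_n/\tilde g_n\big]\ge C^{-1}r_t^{\tr(H-A)}\,\E\big[\mathbf 1_{\Gamma_t}(Y)\Psi_n\big].
\]
As $t\uparrow T$, $\mathbf 1_{\Gamma_t}(Y)\to1$ in probability and $\Psi_n\to\Psi$ in $L^1$. The last expectation therefore tends to $\E\Psi>0$.
\hfill$\Box$

\section{The singularity for all other matrices}

\noindent{\bf Proof of Theorem~\ref{thm.main}.}
Since $0<\Psi<\infty$ almost surely, \eqref{formula} shows that $P_0^A$ and $P^{A^\dagger}$ are equivalent. Let $D\ne A^\dagger$. It remains to find a Borel set $\Gamma$ with $P^{A^\dagger}(\Gamma)=1$ and $P^D(\Gamma)=0$.

Choose $\eta\in(0,\log2]$ with $e^{\eta(H-D)}\ne e^{\eta(H-A^\dagger)}$, and put $s_k=T(1-e^{-k\eta})$. Let $\Gamma_0$ be the set of locally $\gamma$-H\"older paths $f$ such that $f_t-v=O(r_t^\gamma)$. On $\Gamma_0$ define
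\[
V_k(f)=r_{s_k}^{-H}\,\Pi_{s_k}(f-v),\qquad k\ge1.
\]

Let $D'\in\{D,A^\dagger\}$ and $V_k=V_k(X^{D'})$. On the event $\{X^{D'}\in\Gamma_0\}$ we have $K_T<\infty$ by Proposition~\ref{prop.reg}(i), and $\sigma(X^{D'}_s)-\sigma(v)=O(r_s^\gamma)$. Lemma~\ref{lem.step} then applies on $[s_k,s_{k+1}]$ for all large $k$, with $S=\sigma(v)$ and a finite random $L$ that does not depend on $k$. Since $\gamma+\delta>H$, almost surely on this event,
\begin{equation}\label{AR}
\begin{split}
V_{k+1}&=e^{\eta(H-D')}V_k+\nu_k+o(1),\\
\nu_k&=r_{s_{k+1}}^{-H}\int_{s_k}^{s_{k+1}}(r_{s_{k+1}}/r_s)^{D'}\sigma(v)\,\dif N_s.
\end{split}
\end{equation}
By scaling, the $\nu_k$ are independent, identically distributed, centered and nondegenerate Gaussian vectors. Moreover $\nu_k$ is independent of $\F_{s_k}$. The formula for $V_k$ makes sense also outside $\{X^{D'}\in\Gamma_0\}$ and defines an $\F_{s_k}$-measurable variable.

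Take first $D'=A^\dagger$. Then $P^{A^\dagger}(\Gamma_0)=1$ by Proposition~\ref{prop.reg}(ii), and $e^{\eta(H-A^\dagger)}$ has spectral radius less than one. So $V_k$ differs by $o(1)$ from a stationary ergodic Gaussian autoregression, whose covariance $\Sigma$ is positive definite. Let $\Gamma$ be the set of $f\in\Gamma_0$ such that
\[
\frac1n\sum_{k=1}^nV_k(f)V_k(f)^\top\to\Sigma,\qquad \frac1n\sum_{k=1}^nV_{k+1}(f)V_k(f)^\top\to e^{\eta(H-A^\dagger)}\Sigma.
\]
The ergodic theorem gives $P^{A^\dagger}(\Gamma)=1$.

Take now $D'=D$. On $\{X^D\in\Gamma\}$, the entries of the local martingale $\sum_{k\le n}\nu_kV_k^\top$ have predictable quadratic variation $O(n)$. By the strong law for martingales, they are $o(n)$ almost surely on this event. Multiply \eqref{AR} on the right by $V_k^\top$ and average over $k$. The $o(1)$ term vanishes in the limit by the Cauchy--Schwarz inequality. If $P^D(\Gamma)>0$, we conclude that
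\[
e^{\eta(H-A^\dagger)}\Sigma=e^{\eta(H-D)}\Sigma.
\]
Since $\Sigma$ is invertible, this contradicts the choice of $\eta$. Hence $P^D(\Gamma)=0$.
\hfill$\Box$

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

We prove Proposition~\ref{prop.reg}. Besides local existence, uniqueness and continuity for rough differential equations, we use two standard facts \cite[Section 9.4 and Chapter 10]{FV}.
\begin{itemize}
\item A geometric rough path of finite $1/\gamma$-variation and a continuous path of bounded variation have a canonical joint lift. Its homogeneous $1/\gamma$-variation norm is at most $C$ times the sum of their norms.
\item The increments of the solution of a rough differential equation are bounded in terms of the $1/\gamma$-variation norm of the driver and the $C_b^4$ norm of the vector fields, when $\gamma>\frac14$.
\end{itemize}

\begin{lemma}\label{lem.rough}
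Let $k$ be continuous with total variation $\mathcal V$ on $[s,t]$, and let $\dif y=\sigma(y)\dif B+\dif k$ on $[s,t]$. Put $I=y-k$ and $\ell=\cN(t-s)^\gamma$. Then
\[
|I_{s,t}-\sigma(y_s)B_{s,t}|\le C\ell\,(\ell+\ell^{1/\gamma}+\mathcal V).
\]
\end{lemma}

\begin{proof}
The left side vanishes when $\sigma$ is constant, so we may assume $\gamma>\frac14$. Suppose first that $\epsilon=\ell+\mathcal V\le1$. The pair $(B',k')=(B/\ell,k/\epsilon)$ has a joint lift of norm at most $C$ on $[s,t]$. The paths
\[
w_u=\frac{y_u-y_s}{\epsilon},\qquad j_u=\frac{I_{s,u}-\sigma(y_s)B_{s,u}}{\ell\epsilon}
\]
start at zero and solve
\[
\dif w=\frac\ell\epsilon\,\sigma(y_s+\epsilon w)\,\dif B'+\dif k',\qquad \dif j=\frac{\sigma(y_s+\epsilon w)-\sigma(y_s)}{\epsilon}\,\dif B'.
\]
The vector fields of the first equation are bounded in $C_b^4$, uniformly in $\epsilon$ and $y_s$. Hence $|w|\le C_0$ for a deterministic $C_0$. After a smooth cutoff outside $\{|w|\le C_0+1\}$, the vector fields of the second equation are also uniformly bounded in $C_b^4$. So $|j_t|\le C$, which is the bound $C\ell(\ell+\mathcal V)$.

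If $\ell+\mathcal V>1$, divide $[s,t]$ into at most $C(1+\ell^{1/\gamma}+\mathcal V)$ intervals to which the first case applies. The increment of $I$ on each is at most $C\ell$. Sum these bounds, and use $|B_{s,t}|\le\ell$ and $1<\ell+\mathcal V$.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop.reg}.}
There is a unique solution $X=X^D$ up to a possible explosion time. Let $k_t=\int_0^t(b(X_s)-DU_s/r_s)\dif s$, and let $\mathcal V_{s,t}$ be its variation on $[s,t]$. With $I=X-x-k$, we have $J=I+\int_0^\cdot b(X_s)\dif s$. Lemma~\ref{lem.rough} gives
\begin{equation}\label{Iest}
|I_{s,t}|\le C\cN(t-s)^\gamma(1+\mathcal V_{s,t})\qquad\text{if }\cN(t-s)^\gamma\le1.
\end{equation}
Summing over at most $C\cN^{1/\gamma}$ intervals, we get $|I_t|\le C(\cN^{1/\gamma}+\mathcal V_{0,t})$. Therefore $|U_t|\le C\cN^{1/\gamma}+C\int_0^t|U_s|\,\dif s/r_s$, and Gronwall's lemma yields
\begin{equation}\label{crude}
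|U_t|\le C\cN^{1/\gamma}r_t^{-C}.
\end{equation}
There is thus no explosion before $T$, and $X$ is locally $\gamma$-H\"older by \eqref{Iest}.

Suppose next that, for some $L\ge1$,
\begin{equation}\label{suff}
|U_s|+r_s^{-\delta}|DU_s|\le L,\qquad 0\le s<T.
\end{equation}
Then $\mathcal V_{s,t}\le CLr_s^\delta$ and $|\int_s^tb(X_u)\dif u|\le CL(t-s)^\gamma r_s^\delta$. Lemma~\ref{lem.rough}, \eqref{phi} and $R=B-\varphi$ give the three bounds in \eqref{K}, with
\begin{equation}\label{Kbound}
K_T\le CL\cN^{1+1/\gamma}.
\end{equation}
Since $\gamma>\delta$, this proves (i).

If $D=A$ and (S2) holds, then $J-\sigma R=\int_0^\cdot b(X_s)\dif s+\sigma\varphi$. Hence $K_T\le C\cN$, which gives (iii) in this case.

Two cases remain: $D=A$ under (S1), and $D$ as in (ii). Let $0<\Delta<T$ satisfy $\cN\Delta^\gamma\le1$, and put $s_0=T-\Delta$. For $t\in(s_0,T)$, let $\lambda_t<\infty$ be the $\gamma$-H\"older seminorm of $J$ on $[s_0,t]$, and let $\mu_t=|U_{s_0}|+\lambda_t\Delta^\gamma$. For $s\in[s_0,t]$,
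\[
U_s=(r_s/\Delta)^D\Big(U_{s_0}+\int_{s_0}^s(\Delta/r_u)^D\dif J_u\Big).
\]
Under (S1) we have $|u^A|\le C$ and $|Au^A|\le Cu^\delta$ for $0<u\le1$. The first bound in \eqref{parts} then gives
\begin{equation}\label{last}
|U_s|\le C\mu_t,\qquad |DU_s|\le C(r_s/\Delta)^\delta\mu_t.
\end{equation}
For $D$ as in (ii), the second bound in \eqref{parts} gives
\begin{equation}\label{last2}
|U_s|\le C(r_s/\Delta)^\gamma\mu_t,
\end{equation}
which again implies \eqref{last}. In both cases $\mathcal V_{s_0,t}\le C(1+\mu_t)$. By \eqref{Iest} and the linear growth of $b$,
\[
\lambda_t\le C_1\cN\big(1+|U_{s_0}|+\lambda_t\Delta^\gamma\big),
\]
where $C_1\ge1$ depends neither on $\Delta$ nor on $t$. Choose $\Delta=\min\{T/2,(2C_1\cN)^{-1/\gamma}\}$. Then $\mu_t\le1+2|U_{s_0}|$ for all $t<T$.

Now (ii) follows from \eqref{last2}. Finally, \eqref{crude} on $[0,s_0]$ and \eqref{last} on $[s_0,T)$ show that \eqref{suff} holds with $L=C\cN^C$. Since $\cN$ has moments of all orders, \eqref{Kbound} gives (iii).
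\hfill$\Box$

\end{document}
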